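# An oracle inequality for $\ell_0$-penalized maximum likelihood in Gaussian directed acyclic graphs, valid for every covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_0$-penalized maximum likelihood estimator of a Gaussian directed acyclic graph (DAG) model. The order of the $p$ variables is unknown, and $p$ may far exceed the sample size $n$. Van de Geer and Bühlmann (2013) bounded the error of this estimator under conditions on the variances and the smallest eigenvalue, together with sparsity and beta-min conditions for all $p!$ orders. We prove a Kullback–Leibler oracle inequality that holds for every nonsingular covariance matrix, with constants that do not depend on it. If a DAG in the search space with $s_0$ edges represents the distribution, the estimator selects at most $(1+\eta)s_0$ edges, where $\eta$ can be made arbitrarily small. Its loss is then of order at most $\{s_0\log p\,(\log\log p)^2+p\}/n$, which is optimal up to the iterated logarithm. Under the earlier conditions this factor disappears, and the earlier theorem follows. The main tool is a new restricted eigenvalue inequality for matrices whose columns need not be sparse.

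## 1. Introduction

Score-based methods estimate a DAG by optimizing a likelihood penalized by the number of edges. Van de Geer and Bühlmann (2013), abbreviated vdGB below, gave the first high-dimensional analysis of this estimator for Gaussian data. Their Theorem 3.1 says that the squared Frobenius error is of order $(s_0\vee p)\log p/n$ and that the number of selected edges is of order $s_0$. Here $s_0$ is the smallest number of edges needed to represent the distribution.

Besides a bound on the number of parents in the search space, that theorem makes four assumptions on the distribution:

- the variances are bounded;
- the smallest eigenvalue of the covariance matrix is bounded away from zero;
- for every order of the variables, the regression of each variable on its predecessors is sparse;
- for every order, a fixed proportion of the nonzero regression coefficients exceeds the noise level.

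Three of these fail for a star graph with unit weights (Section 2.2.1). We show that none of the four is needed to bound the Kullback–Leibler loss and the number of selected edges from above. The distribution need not even belong to the model. The only cost is a factor $(\log\log p)^2$ in the loss.

### 1.1. Relation to other work

Chickering (2002) treats the BIC score for fixed $p$. In high dimensions, the analysis of vdGB has been carried over to several related DAGs by Wang, Segarra and Uhler (2020), and to coordinate descent by Xu et al. (2024). Aragam, Amini and Zhou (2015, 2019) prove deviation bounds and support recovery for penalized least squares. Deng, Lee and Aragam (2026) treat generalized linear DAGs. These results keep eigenvalue conditions, along with sparsity or signal conditions on the competing representations of the distribution. Gao, Tai and Aragam (2022) and Daskalakis, Kandiros and Yao (2025) obtain sharp or nearly sharp results on graph recovery, the latter without a condition number bound, but they assume equal error variances.

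The result closest to ours is due to Verzelen (2010, Theorem 4.4). It is a Kullback–Leibler oracle inequality for $\ell_0$-penalized likelihood, with no assumption on the covariance matrix, when the order is *known*. The problem then splits into $p$ separate regressions. Bhattacharyya et al. (2022) treat a known graph. For an unknown *tree*, Wang et al. (2024) obtain the Kullback–Leibler rate $p\log p/n$ for the Chow–Liu estimator. We allow general DAGs and an unknown order.

The general theory of penalized likelihood [Barron and Cover (1991), Zhang (2006)] yields bounds in Hellinger and Rényi divergences, and we use its exponential inequality in Lemma 6.4. These divergences grow only logarithmically in the large eigenvalues of $\Sigma_0\hat\Theta$, where $\hat\Theta$ is the estimated inverse of the covariance matrix $\Sigma_0$. The Kullback–Leibler loss grows linearly in them. Most of our proof is concerned with these eigenvalues.

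## 2. The setting and the estimator

We observe an $n\times p$ matrix $X=(X_1,\dots,X_p)$ with i.i.d. $\mathcal N(0,\Sigma_0)$ rows, where $\Sigma_0$ is nonsingular. Put $\Theta_0:=\Sigma_0^{-1}$, $\sigma_j^2:=(\Sigma_0)_{jj}$ and $\Sigma_n:=X^TX/n$. We write
$$\|X\beta\|^2:=\beta^T\Sigma_0\beta\quad(\beta\in\mathbb R^p),\qquad \|y\|_n^2:=y^Ty/n\quad(y\in\mathbb R^n).$$
The Euclidean, Frobenius and operator norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

A DAG $D$ has parent sets $S_1,\dots,S_p$ and $s_D:=\sum_j|S_j|$ edges. Its model consists of the matrices
$$\Theta(B,\Omega):=(I-B)\Omega^{-1}(I-B)^T,$$
where the $j$th column $\beta_j$ of $B$ is supported in $S_j$, and $\Omega=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2)$ is positive definite. Our loss is twice the Kullback–Leibler divergence,
$$\mathcal K(\Theta):=\operatorname{trace}(\Theta\Sigma_0)-\log\det(\Theta\Sigma_0)-p .$$
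Let $K(D)$ be the minimum of $\mathcal K$ over the model of $D$. It vanishes exactly when $D$ represents the distribution. A minimal-edge I-MAP is such a DAG with the fewest edges, and $s_0$ is its number of edges.

Call a variable *isolated* if it is independent of all the others, and let $p_0$ be the number of variables that are not isolated. Then $p_0\le\min(p,2s_0)$ and $p_0\neq1$.

### 2.1. The $\ell_0$-penalized maximum likelihood estimator

Let $\mathcal D$ be the set of DAGs with at most $d$ parents per node, and put $l_n(\Theta):=\operatorname{trace}(\Theta\Sigma_n)-\log\det\Theta$. The estimator $\hat\Theta=\Theta(\hat B,\hat\Omega)$ is any minimizer of
$$l_n(\Theta(B,\Omega))+\lambda^2\,\#\{(k,j):\beta_{k,j}\ne0\}$$
over the pairs $(B,\Omega)$ whose graph lies in $\mathcal D$. Its graph is $\hat D$, and $\hat s:=s_{\hat D}$. We compare it with the best trade-off between approximation error and sparsity,
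$$R:=\min_{D\in\mathcal D}\{K(D)+\lambda^2s_D\}.$$

### 2.2. Orders of the variables

Given an order $\pi$, regress each variable, in the population, on all variables before it. Let $\tilde\beta_j(\pi)$ be the coefficient vector, $\tilde s_j(\pi)$ its number of nonzero entries, and $\tilde\omega_j^2(\pi)$ the residual variance. The resulting matrices satisfy $\Theta(\tilde B_0(\pi),\tilde\Omega_0(\pi))=\Theta_0$.

As in vdGB, the target of $(\hat B,\hat\Omega)$ is $(\tilde B_0,\tilde\Omega_0):=(\tilde B_0(\hat\pi),\tilde\Omega_0(\hat\pi))$, where $\hat\pi$ is a topological order of $\hat D$. Our bounds hold for every choice of $\hat\pi$.

#### 2.2.1. The star as an example

Let $X_1=\epsilon_1$ and $X_j=X_1+\epsilon_j$ for $j\ge2$, with independent standard normal errors. Then $s_0=p-1$. Since $(\Theta_0)_{11}=p$, the smallest eigenvalue of $\Sigma_0$ is at most $1/p$.

If $X_1$ is placed last, the variable in position $k+1$ has $k$ parents, each with weight $1/(k+1)$. This representation is a complete graph, and at most $n/\log p$ of its weights exceed $\sqrt{\log p/n}$. For $p\ge n\to\infty$, the last three assumptions in Section 1 therefore fail. Corollary 3.1 below applies nonetheless.

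## 3. Conditions and main result

Throughout, $p\ge16$, $\alpha:=1/4000$, and
$$\lambda_0^2:=\frac{\log p}{n},\qquad \kappa_p:=(\log\log p)^2\ge1 .$$
The letter $C$ denotes a universal constant, and a subscripted constant such as $C_\eta$ depends only on its subscript. Their values may change from line to line. Our only condition concerns the search space, and corresponds to Condition 3.3 of vdGB.

**Condition 3.1.** The bound on the number of parents satisfies $1\le d\le\alpha n/\log p$.

**Theorem 3.1.** *Assume Condition 3.1 and let $0<\eta\le1$. There is a constant $C_\eta$ such that, for every nonsingular $\Sigma_0$ and every $\lambda^2\ge C_\eta\lambda_0^2$, the following statements hold with probability at least $1-6/p$. Write*
$$\Delta:=(1+\eta)R+C_\eta\kappa_p(\hat s+p_0)\lambda_0^2 .$$

*(a) The number of edges satisfies $\lambda^2\hat s\le(1+\eta)R+\eta\lambda^2p_0$.*

*(b) We have $K(\hat D)\le\Delta$ and $\mathcal K(\hat\Theta)\le\Delta+Cp/n$.*

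*(c) For every topological order $\hat\pi$ of $\hat D$,*
$$\sum_{j=1}^p\frac{\|X(\hat\beta_j-\tilde\beta_j(\hat\pi))\|^2}{\sigma_j^2}\le\Delta,\qquad \sum_{j=1}^p\frac{(\hat\omega_j^2-\tilde\omega_j^2(\hat\pi))^2}{\sigma_j^4}\le2\Delta+\frac{Cp}{n}.$$

*(d) Suppose that $p_0\le\alpha n$, or that $\tilde s_j(\pi)\le\alpha n/\log p$ for all $j$ and $\pi$. Then (b) and (c) also hold with $\Delta$ replaced by $2R+C_\eta(\hat s+p_0)\lambda_0^2$.*

The proof is in Section 6. Let $\sigma_0^2:=\max_j\sigma_j^2$, and let $\Lambda_{\min}^2$ be the smallest eigenvalue of $\Sigma_0$. If $\mathcal D$ contains a minimal-edge I-MAP, then $R\le\lambda^2s_0$. Together with $p_0\le2s_0$ and $\|X\beta\|\ge\Lambda_{\min}\|\beta\|_2$, this gives the following.

**Corollary 3.1.** *Assume Condition 3.1, suppose that $\mathcal D$ contains a minimal-edge I-MAP, and take $\lambda^2=A\log p/n$ with $A\ge C_\eta$. With probability at least $1-6/p$,*
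$$\hat s\le(1+3\eta)s_0,\qquad \mathcal K(\hat\Theta)+\frac{\|\hat\Omega-\tilde\Omega_0\|_F^2}{\sigma_0^4}\le C\,\frac{A\kappa_ps_0\log p+p}{n},$$
*and*
$$\|\hat B-\tilde B_0\|_F^2\le C\,\frac{\sigma_0^2}{\Lambda_{\min}^2}\,\frac{A\kappa_ps_0\log p}{n}.$$
*In either case of Theorem 3.1(d), the factor $\kappa_p$ can be omitted.*

**Remark 3.1.** A slightly larger penalty gives a leading constant close to one. If $\lambda^2\ge C_\eta\kappa_p\lambda_0^2/\eta$, then (a) and (b) yield
$$\mathcal K(\hat\Theta)\le(1+3\eta)\min_{D\in\mathcal D}\{K(D)+\lambda^2s_D\}+2\eta\lambda^2p_0+Cp/n .$$

**Remark 3.2.** The theorem is informative when no sparse representation exists. Let $X_j=\epsilon_0+\epsilon_j$ for all $j$, which is a star with an unobserved center. Every DAG representing this distribution is complete. Giving node $j$ any $\min(j-1,k)$ of its predecessors as parents yields $K(D)\le p/k$. Hence $R\le Cp\lambda$ whenever $1/d\le\lambda\le1$.

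## 4. A discussion of the conditions and the rate

### 4.1. The beta-min condition

A lower bound on $\hat s$ requires some signal strength, because arbitrarily weak edges cannot be detected. This is the only remaining role of such a condition. Part (b) gives a lower bound that does not depend on the scaling of the variables,
$$\hat s\ge\min\{s_D:D\in\mathcal D,\ K(D)\le\Delta\}.$$
Also, as in Lemma 7.2 of vdGB, for every $\tau>0$,
$$\hat s\ge\#\{(k,j):|\tilde\beta_{k,j}(\hat\pi)|>\tau\}-\|\hat B-\tilde B_0\|_F^2/\tau^2. \tag{4.1}$$

### 4.2. Comparison with the theorem of vdGB

Assume the conditions of vdGB and take $\lambda^2\asymp(p/s_0\vee1)\lambda_0^2$, as they do. Their Condition 3.4 is the second case of part (d). We therefore obtain
$$\|\hat B-\tilde B_0\|_F^2+\|\hat\Omega-\tilde\Omega_0\|_F^2=O(\lambda^2s_0),\qquad \hat s\le(1+3\eta)s_0.$$
Let $\tilde s\ge s_0$ be the number of edges of $\tilde B_0$. Their beta-min condition says that at least $(1-\eta_1)\tilde s$ weights exceed a level $\tau\asymp\lambda/\eta_0$, with $\eta_0$ small. By (4.1), $\hat s\ge(1-\eta_1-O(\eta_0^2))\tilde s$. Thus $\hat s\asymp\tilde s\asymp s_0$, and their theorem follows.

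Corollary 3.1 is also sharper under these conditions. The tuning parameter no longer depends on $s_0$ or $\Sigma_0$, and the rate for $\hat B$ improves from $(s_0\vee p)\log p/n$ to $s_0\log p/n$.

### 4.3. Optimality

The term $p/n$ is the cost of estimating $p$ variances. The term $s_0\log p/n$ is necessary even for a known order. Lower bounds of this kind appear in Verzelen (2010, Section 6), and we include a standard version for completeness.

**Proposition 4.1.** *Assume Condition 3.1, and let $1\le k\le\min(d,\sqrt p/4)$ and $1\le m\le p/2$ be integers. For any estimator $\check\Theta$ there is a distribution, represented by a DAG in $\mathcal D$ with $km$ edges, under which $\mathcal K(\check\Theta)\ge km\log p/(256n)$ with probability at least $1/6$.*

## 5. Conclusions

For the Kullback–Leibler loss of the $\ell_0$-penalized maximum likelihood estimator, an unknown order costs at most a factor $(\log\log p)^2$ in the rate $(s_0\log p+p)/n$. This holds however badly conditioned the distribution is, however weak its edges are, and however dense its other representations are. We do not know whether the factor can be removed in general. Like the result of vdGB, ours concerns the global optimum of the score and does not assert recovery of the true edges.

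## 6. Proofs

### 6.1. A brief outline of the proofs

Section 6.2 derives the theorem on an intersection of four sets $\mathcal T_0,\dots,\mathcal T_3$. The first three are treated in Section 6.3. They bound the loss in the empirical norm.

The difficulty is to pass to the theoretical norm, because the vectors $\tilde\beta_j(\hat\pi)$ may be dense and are selected by the data. This is the purpose of $\mathcal T_3$, treated in Section 6.4. A plain union bound would lose the squared operator norm of the matrix of errors, which is unbounded. Instead, we expose the directions in which this matrix is large, one scale at a time, through subspaces that carry little information about the data.

Several ideas in Section 6.4 are borrowed. Conditioning on the bad event and applying a transport inequality is the method of Marton (1986). Random sampling of columns is Maurey's method. Repeated halving by the theorem of Marcus, Spielman and Srivastava (2015) was used by Nitzan, Olevskii and Ulanovskii (2016). The telescoping of entropies over scales is modeled on priority encoding [Albanese et al. (1996)], and chaining with mutual information appears in Asadi, Abbe and Verdú (2018). The final dyadic summation is of Rademacher–Menshov type, in a conditional form akin to Lê (2020).

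### 6.2. Bounds on a subset of the probability space

Write $X=Z\Sigma_0^{1/2}$, where $Z$ has i.i.d. standard normal entries. Put $\phi(x):=x-1-\log x$ and $\theta:=\eta/8$.

Fix $D\in\mathcal D$. Let $\beta_j$ and $\omega_j^2$ be the coefficient vector and residual variance of the population regression of variable $j$ on $S_j$. They define the matrix $\Theta_D$ that attains $K(D)$. Take a topological order $\pi$ of $D$, suppress it from the notation, and define
$$v_j:=\frac{\Sigma_0^{1/2}(e_j-\beta_j)}{\omega_j},\qquad u_j:=\frac{\Sigma_0^{1/2}(e_j-\tilde\beta_j)}{\tilde\omega_j},\qquad w_j:=\frac{\Sigma_0^{1/2}(\tilde\beta_j-\beta_j)}{\omega_j},$$
where $e_j$ is the $j$th coordinate vector.

The unit vector $v_j$ depends only on $(j,S_j)$. The $u_j$ are orthonormal, and $w_j$ lies in the span of those $u_k$ for which $k$ precedes $j$. With $\rho_j:=\|w_j\|_2$ and $K_j:=\log(\omega_j^2/\tilde\omega_j^2)$, we have
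$$v_j=\sqrt{1-\rho_j^2}\,u_j+w_j,\qquad K_j=-\log(1-\rho_j^2)\ge\rho_j^2,\qquad K(D)=\sum_jK_j. \tag{6.1}$$
Moreover,
$$T(D):=l_n(\Theta_D)-l_n(\Theta_0)=\sum_j\big(\|Zv_j\|_n^2-\|Zu_j\|_n^2+K_j\big). \tag{6.2}$$
If $j$ is isolated, then $v_j=u_j=e_j$ and $w_j=0$. Otherwise $\beta_j$, $\tilde\beta_j$ and $v_j$ are supported on the nonisolated variables.

Choose one topological order for each $D$, independently of the data, and put
$$K_n(D):=\sum_j\big(K_j-\rho_j^2+\|Zw_j\|_n^2\big)\ge0 .$$
Let $D^*$ be a fixed DAG attaining $R$, and let $s^*:=s_{D^*}$.

Let $\mathcal T_0$ be the set on which the following three statements hold.

1. For all $\beta$ with $k\le2\alpha n/\log p$ nonzero entries,
$$\big|\|X\beta\|_n^2-\|X\beta\|^2\big|\le9\sqrt k\,\lambda_0\|X\beta\|^2 .$$
Note that $9\sqrt k\lambda_0\le1/4$ here.
2. $\sum_{j\text{ isolated}}\phi(\|X_j\|_n^2/\sigma_j^2)\le6p/n$.
3. If $p_0\le\alpha n$, then $\|X\beta\|_n^2\ge\frac34\|X\beta\|^2$ for all $\beta$ supported on the nonisolated variables.

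For a sufficiently large $C_\theta$, let
$$\begin{aligned}
\mathcal T_1&:=\big\{T(D)\ge(1-\theta)K_n(D)-C_\theta(s_D+p_0)\lambda_0^2\ \ \forall D\in\mathcal D\big\},\\
\mathcal T_2&:=\big\{T(D^*)\le(1+\theta)K(D^*)+C_\theta p_0\lambda_0^2\big\},\\
\mathcal T_3&:=\Big\{\sum_j\|Zw_j\|_n^2\ge(1-\theta)\sum_j\rho_j^2-C_\theta\kappa_p(s_D+p_0)\lambda_0^2\ \ \forall D\in\mathcal D\Big\}.
\end{aligned}$$
If $p_0=0$, these three sets are the whole space. When bounding their probabilities we may therefore assume $p_0\ge2$.

**Lemma 6.1.** *Let $|S_j|\le d$, and let $\hat\beta_j,\hat\omega_j^2$ be the maximum likelihood estimates for the regression of $X_j$ on $S_j$. Put $f_j:=X(\hat\beta_j-\beta_j)/\omega_j$ and $z_j:=\hat\omega_j^2/\omega_j^2$. On $\mathcal T_0$ we have $|z_j-1|\le1/3$ and*
$$\|f_j\|^2+\|f_j\|_n^2+(z_j-1)^2\le C(|S_j|+1)\lambda_0^2 .$$
*The maximum likelihood estimator $\hat\Theta_D$ in the model of $D$ satisfies*
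$$l_n(\Theta_D)-l_n(\hat\Theta_D)=\sum_j\big(\phi(z_j)+\|f_j\|_n^2\big), \tag{6.3}$$
$$\mathcal K(\hat\Theta_D)-K(D)=\sum_j\big(\phi(1/z_j)+\|f_j\|^2/z_j\big). \tag{6.4}$$

*Proof.* Let $\delta:=9\lambda_0\sqrt{|S_j|+1}\le1/4$ and $y:=Zv_j$. The vector $f_j$ is the empirical projection of $y$ on the variables in $S_j$. In the population, $y$ has norm one and is orthogonal to these variables.

On the span of the variables in $S_j\cup\{j\}$, the empirical and theoretical inner products differ by a symmetric form of norm at most $\delta$. Hence
$$(1-\delta)\|f_j\|^2\le\|f_j\|_n^2=y^Tf_j/n\le\delta\|f_j\| .$$
So $\|f_j\|\le4\delta/3$ and $\|f_j\|_n^2\le4\delta^2/3$. Since $z_j=\|y\|_n^2-\|f_j\|_n^2$, we get $|z_j-1|\le4\delta/3$.

The contribution of node $j$ to the left side of (6.3) is $\|y\|_n^2-1-\log z_j$. Its contribution to the left side of (6.4) is $(1+\|f_j\|^2)/z_j-1+\log z_j$. This gives both identities. ∎

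**Lemma 6.2.** *If $C_\eta$ is large enough, the conclusions of Theorem 3.1 hold on $\bigcap_{k=0}^3\mathcal T_k$.*

*Proof.* We have $\hat\Theta=\hat\Theta_{\hat D}$ and
$$l_n(\hat\Theta_{\hat D})+\lambda^2\hat s\le l_n(\hat\Theta_{D^*})+\lambda^2s^* .$$
Insert (6.3) on both sides. Its summands are nonnegative and depend only on $(j,S_j)$. They cancel at nodes that have no parents in either graph. At every other node, $|\hat S_j|+1\le2(|\hat S_j|+|S_j^*|)$. Lemma 6.1 thus gives
$$T(\hat D)+\lambda^2\hat s\le T(D^*)+\lambda^2s^*+C(\hat s+s^*)\lambda_0^2 .$$
On $\mathcal T_1\cap\mathcal T_2$, once $\lambda^2/\lambda_0^2$ is large enough in terms of $\theta$, it follows that
$$(1-\theta)\{K_n(\hat D)+\lambda^2\hat s\}\le(1+\theta)R+C_\theta p_0\lambda_0^2 . \tag{6.5}$$
Since $K_n\ge0$ and $(1+\theta)/(1-\theta)^2\le1+\eta$, this proves (a).

On $\mathcal T_3$ we have $K_n(\hat D)\ge(1-\theta)K(\hat D)-C_\theta\kappa_p(\hat s+p_0)\lambda_0^2$. Therefore
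$$K(\hat D)\le(1+\eta)R+C_\theta\kappa_p(\hat s+p_0)\lambda_0^2 . \tag{6.6}$$

Now apply Lemma 6.1 to $\hat D$. A node without parents has $f_j=0$. For isolated nodes without parents, use the second statement in $\mathcal T_0$ and the bound $(z-1)^2\le C\phi(z)$ for $|z-1|\le1/3$. This yields
$$\sum_j\|f_j\|^2\le C\hat s\lambda_0^2,\qquad \sum_j(z_j-1)^2\le C(\hat s+p_0)\lambda_0^2+Cp/n. \tag{6.7}$$
Part (b) follows from (6.4), (6.6) and (6.7).

For any topological order of $\hat D$, the vector $X(\beta_j-\tilde\beta_j)$ is orthogonal, in the population, to the variables in $\hat S_j$. Hence
$$\frac{\|X(\hat\beta_j-\tilde\beta_j)\|^2}{\omega_j^2}=\|f_j\|^2+\rho_j^2,\qquad \frac{\hat\omega_j^2-\tilde\omega_j^2}{\omega_j^2}=z_j-1+\rho_j^2 .$$
Also $\omega_j\le\sigma_j$, and $\sum_j\rho_j^4\le\sum_j\rho_j^2\le K(\hat D)$ by (6.1). This proves (c).

In either case of (d), the set $\mathcal T_0$ gives $\|Zw_j\|_n^2\ge\frac34\rho_j^2$ for all $j$, so that $K_n(\hat D)\ge\frac34K(\hat D)$. By (6.5), we may then replace (6.6) by $K(\hat D)\le2R+C_\theta p_0\lambda_0^2$. ∎

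### 6.3. The sets $\mathcal T_0$, $\mathcal T_1$ and $\mathcal T_2$

**Lemma 6.3.** $\mathbb P(\mathcal T_0^c)\le2/(p-1)+2/p$.

*Proof.* The singular values of an $n\times k$ standard Gaussian matrix lie between $\sqrt n-\sqrt k-t$ and $\sqrt n+\sqrt k+t$, each of these bounds failing with probability at most $e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13].

Apply this, after whitening, to each support of size $k$, with $t^2=4k\log p$. The singular values divided by $\sqrt n$ are then within $3\sqrt k\lambda_0$ of one. So the first statement fails with probability at most $\sum_{k\ge1}2p^kp^{-2k}=2/(p-1)$. For the third statement take $k=p_0$ and $t^2=2\log p$, which gives failure probability at most $1/p$.

For $z\sim\chi_n^2/n$, Chernoff's bound gives $\mathbb P(n\phi(z)/2\ge t)\le2e^{-t}$, and hence $\mathbb Ee^{n\phi(z)/4}\le3$. The isolated variables are independent, so the second statement fails with probability at most $3^pe^{-3p/2}\le1/p$. ∎

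**Lemma 6.4.** $\mathbb P(\mathcal T_1^c)\le2/p^2$ *and* $\mathbb P(\mathcal T_2^c)\le1/p$.

*Proof.* Let $\zeta\sim\mathcal N(0,1)$, $y\in\mathbb R$ and $0\le\rho<1$. A Gaussian integral gives
$$\begin{aligned}
\mathbb E\exp\Big[-\frac\theta2\big\{(\sqrt{1-\rho^2}\,\zeta+y)^2-\zeta^2\big\}\Big]
&=(1-\theta\rho^2)^{-1/2}\exp\Big[\frac{\theta^2(1-\rho^2)y^2}{2(1-\theta\rho^2)}-\frac{\theta y^2}2\Big]\\
&\le(1-\theta\rho^2)^{-1/2}\,e^{-\theta(1-\theta)y^2/2}.
\end{aligned}$$
Comparing power series shows that $-\theta^{-1}\log(1-\theta\rho_j^2)\le\rho_j^2+\theta(K_j-\rho_j^2)$.

Let $T_j$ be the $j$th summand in (6.2). The vectors $Zu_j$ are independent and standard Gaussian, and $Zw_j$ is a function of the earlier ones. The last two inequalities therefore show that
$$\exp\Big[-\frac{\theta n}2\big\{T_j-(1-\theta)(K_j-\rho_j^2+\|Zw_j\|_n^2)\big\}\Big]$$
has conditional expectation at most one, given the earlier $Zu_k$. Multiplying over $j$ and using Markov's inequality, we get
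$$\mathbb P\big(T(D)\le(1-\theta)K_n(D)-2t/(\theta n)\big)\le e^{-t}.$$
Take $t=(3s_D+p_0)\log p$. There are at most $p^{2s}$ DAGs with $s$ edges, so the total failure probability is at most $\sum_{s\ge0}p^{-s-p_0}\le2/p^2$.

For $\mathcal T_2$, let $1+a_1,\dots,1+a_p$ be the eigenvalues of $\Sigma_0^{1/2}\Theta_{D^*}\Sigma_0^{1/2}=\sum_jv_jv_j^T$. This matrix is the identity on the isolated coordinates and has trace $p_0$ on the others. Hence $1+|a_i|\le p_0$. Since $K(D^*)=\sum_i\phi(1+a_i)$ and $\phi(1+a)\ge a^2/(2+2|a|)$, we obtain $\|a\|_2^2\le2p_0K(D^*)$.

Next, $T(D^*)-K(D^*)=\sum_ia_i(\chi^2_{n,i}/n-1)$ for independent $\chi_n^2$ variables. The bound $\log\mathbb Ee^{t(\zeta^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$ and Bernstein's inequality give, with probability at least $1-1/p$,
$$T(D^*)-K(D^*)\le2\|a\|_2\lambda_0+2\|a\|_\infty\lambda_0^2\le\theta K(D^*)+C_\theta p_0\lambda_0^2. \qquad∎$$

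### 6.4. The set $\mathcal T_3$

We work in an abstract setting. Each label $a$ in a finite set carries a vector $v_a\in\mathbb R^p$ with $\|v_a\|_2\le1$, and a code length $c(a)$, where $\sum_ae^{-c(a)}\le1$.

Let $1\le N\le p$ and $L\ge N\log p$, and put $\bar L:=L/N$. Let $\mathcal G$ be a set with $|\mathcal G|\le e^L$. Each $g\in\mathcal G$ has labels $a_1,\dots,a_N$ with $\sum_ic(a_i)\le L$, the matrix $V_g:=(v_{a_1},\dots,v_{a_N})$, and a further $p\times N$ matrix $W_g$ with
$$\|W_g-V_g\|_{\rm op}\le1 .$$

**Theorem 6.1.** *Let $0<\theta<1$. With probability at least $1-e^{-\bar L}$,*
$$\|ZW_g\|_F^2\ge(1-\theta)\,n\|W_g\|_F^2-C_\theta\kappa_pL\qquad\text{for all }g\in\mathcal G .$$

We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. For an orthogonal projection $P$, let $\mathcal N_P$ be the law of a standard Gaussian $n\times p$ matrix multiplied on the right by $P$. We use three published results.

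**(B)** [Tropp (2012), Theorem 1.4.] Let $M_i$ be independent, centered, symmetric $p\times p$ matrices with $\|M_i\|_{\rm op}\le m$ and $\|\sum_i\mathbb EM_i^2\|_{\rm op}\le\nu$. Then
$$\mathbb P\Big(\big\|\textstyle\sum_iM_i\big\|_{\rm op}\ge t\Big)\le2p\exp\{-t^2/(2\nu+2mt/3)\}.$$

**(S)** [Kyng, Luh and Song (2020), Corollary 1.6.] For finitely many vectors $y_i$ there are signs such that
$$\big\|\textstyle\sum_i\pm y_iy_i^T\big\|_{\rm op}\le4\big\|\sum_i\|y_i\|_2^2\,y_iy_i^T\big\|_{\rm op}^{1/2}.$$

**(T)** [Talagrand (1996), applied conditionally.] Let $P$ be an $\mathcal F$-measurable projection and let $M=MP$ be a random matrix. Suppose that the law of $M$ given $\mathcal F$ has expected Kullback–Leibler divergence at most $J$ from $\mathcal N_P$. Then there is a $\sigma(\mathcal F,M)$-measurable $Y$ whose law given $\mathcal F$ is $\mathcal N_P$ and which satisfies $\mathbb E\|M-Y\|_F^2\le2J$. One may take $Y$ to be the image of $M$ under the Knothe–Rosenblatt map.

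#### 6.4.1. Subspaces that carry little information

**Lemma 6.5.** *Let $G$ be a random element of $\mathcal G$, let $\Gamma:=V_GV_G^T/N$, and let $2^r\le p$. There are finitely valued random subspaces $U_1,\dots,U_r$, conditionally independent given $G$, such that almost surely, for unit vectors $x$,*
$$x^T\Gamma x\le2^{9-l}\ \text{ if }x\perp U_l,\qquad x^T\Gamma x\ge2^{-l}\ \text{ if }x\in U_l, \tag{6.8}$$
*and such that*
$$\sum_{l=1}^r2^{-l}\,\mathsf I(G;U_l)\le C\bar L\log\log p .$$

*Proof.* Given $G$, draw labels $\xi_1,\xi_2,\dots$ independently and uniformly from its $N$ labels. Put $h(i):=\mathsf H(\xi_{i+1}\mid\xi_1,\dots,\xi_i)$. By exchangeability $h$ is nonincreasing, and $h(0)\le\mathbb Ec(\xi_1)\le\bar L$.

Fix $l$. The construction is repeated with fresh randomness for each $l$. Set
$$m:=2^l,\qquad b:=\lceil\log_2\log p\rceil,\qquad \bar m:=2^{10}m,\qquad m_+:=2^b\bar m,\qquad m_-:=\lfloor2^{-b}m\rfloor .$$
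We use a main sample $\xi_1,\dots,\xi_{m_+}$ and a pilot sample $\Xi$ of $m_-$ further draws. Write $\Gamma_1\approx_t\Gamma_2$ if
$$t^{-1}(\Gamma_2+I/m)\preceq\Gamma_1+I/m\preceq t(\Gamma_2+I/m).$$

*Step 1: sampling.* Let $\hat\Gamma:=m_+^{-1}\sum_{i\le m_+}v_{\xi_i}v_{\xi_i}^T$. Given $G$, the vectors $(\Gamma+I/m)^{-1/2}v_{\xi_i}$ have squared norm at most $m$ and second moment matrix at most $I$. Apply (B) to their centered outer products, with $\nu=mm_+$ and $t=m_+/2$. It shows that $\hat\Gamma\approx_2\Gamma$, except with probability at most
$$2p\exp\{-3m_+/(28m)\}\le1/p .$$

*Step 2: halving.* Let $y_i:=\{m_+(\hat\Gamma+I/m)\}^{-1/2}v_{\xi_i}$. Then $\|y_i\|_2^2\le m/m_+$ and $\sum_iy_iy_i^T\preceq I$. Split the index set in two according to the signs in (S), and repeat this within each part, $b$ times in all.

To a part at depth $t$ attach the matrix $2^t\sum y_iy_i^T$, the sum being over that part. If this matrix has norm at most $2$, then by (S) it differs from the matrix of either child by at most $4(2^{t+1}m/m_+)^{1/2}$ in norm. The sum of these bounds over $t<b$ is less than $1/2$. By induction, all the matrices are within $1/2$ of the one at the root.

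Regard each of the $2^b$ final parts as a word $A$, that is, as the list of its labels in order of appearance. Put $\Gamma_A:=\bar m^{-1}\sum_{a\in A}v_av_a^T$. We have shown that
$$\Gamma_A\approx_2\hat\Gamma\quad\text{for every final part and every value of the sample.} \tag{6.9}$$

*Step 3: two parts share little information.* The final parts form $2^{b-1}$ pairs of siblings. Order each pair by an independent fair coin, and choose one pair uniformly. Call its words $(A,A')$.

Each of $A$ and $A'$ is a uniformly chosen part, so its expected length is $\bar m$. Compare its conditional law given $\Xi$ with the distribution on words that assigns to $A$ the probability
$$2^{-|A|-1}\prod_{a\in A}\mathbb P(\xi_1=a\mid\Xi).$$
Entropy is at most cross-entropy, so
$$\mathsf H(A\mid\Xi)=\mathsf H(A'\mid\Xi)\le\bar m\,h(m_-)+(\bar m+1)\log2 .$$

The main sample has conditional entropy at least $m_+h(2m_+)$ given $\Xi$. It can be recovered from all the ordered pairs of words, together with the assignment of indices to parts. That assignment has entropy at most $m_+b\log2$. By subadditivity and concavity of entropy,
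$$2^{b-1}\mathsf H(A,A'\mid\Xi)\ge m_+\{h(2m_+)-b\log2\}.$$
Combining the last two displays gives
$$\mathsf I(A;A'\mid\Xi)\le2\bar m\{h(m_-)-h(2m_+)+b+2\}. \tag{6.10}$$

*Step 4: resampling.* Using fresh randomness, draw $A''$ from the conditional law of $A'$ given $(A,\Xi)$. Then $G\to(A,\Xi)\to A''$ is a Markov chain, and $(A,A'',\Xi)$ has the same law as $(A,A',\Xi)$. Consequently
$$\mathsf I(G;A'')\le\mathsf H(\Xi)+\mathsf I(A;A'\mid\Xi)\le m_-\bar L+\mathsf I(A;A'\mid\Xi). \tag{6.11}$$
By (6.9), $\Gamma_{A'}\approx_4\Gamma_A$ always holds. Hence $\Gamma_{A''}\approx_4\Gamma_A$ almost surely. With Step 1 and (6.9), we get $\Gamma_{A''}\approx_{16}\Gamma$ with probability at least $1-1/p$.

Consider the span of the eigenvectors of $\Gamma_{A''}$ with eigenvalue above $31/m$. It satisfies (6.8) whenever $\Gamma_{A''}\approx_{16}\Gamma$, and in that case we let it be $U_l$. Otherwise, let $U_l$ be the span of the eigenvectors of $\Gamma$ with eigenvalue above $1/m$, which also satisfies (6.8). In the second case $U_l$ is a function of $G$. Therefore
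$$\mathsf H(U_l\mid A'')\le\log2+L/p\le1+\bar L .$$

*Step 5: summation.* We have $\mathsf I(G;U_l)\le\mathsf I(G;A'')+\mathsf H(U_l\mid A'')$. So (6.10) and (6.11) give
$$2^{-l}\mathsf I(G;U_l)\le2^{-b}\bar L+2^{11}\big\{h(\lfloor2^{l-b}\rfloor)-h(2^{l+b+11})+b+2\big\}+2^{-l}(1+\bar L).$$
Summed over $l$, the differences of $h$ telescope to at most $(2b+11)\bar L$. For the other terms, use $r\le\log_2p$, $2^b\ge\log p$ and $\bar L\ge\log p$. Since $b\le C\log\log p$, the lemma follows. ∎

#### 6.4.2. Proof of Theorem 6.1

Suppose that the event on which the asserted inequality fails has probability greater than $e^{-\bar L}$. Condition on this event for the rest of the proof. The law of $Z$ then has divergence at most $\bar L$ from the standard Gaussian law.

Let $G$ be the first element of $\mathcal G$, in a fixed enumeration, that violates the inequality. Write $V=V_G$ and $W=W_G$. For a random vector or matrix $M$, put $\|M\|_{L_2}:=(\mathbb E\|M\|_F^2)^{1/2}$. We shall prove that
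$$\|ZW\|_{L_2}\ge(1-\theta/4)\sqrt n\,\|W\|_{L_2}-C_\theta\sqrt{\kappa_pL}, \tag{6.12}$$
with a constant that does not depend on the one defining the event. This implies
$$\mathbb E\|ZW\|_F^2\ge(1-\theta)n\,\mathbb E\|W\|_F^2-C_\theta'\kappa_pL,$$
which is a contradiction when the constant in the theorem is at least $C'_\theta$.

*Step 1: the filtration.* Put $\delta:=\theta^2/512$. Let $r$ be the largest positive integer with $2^r\le\delta N$, and let $r:=0$ if there is none. In both cases $2^r>\delta N/2$.

Generate $U_1,\dots,U_r$ from $G$ as in Lemma 6.5, using randomness independent of $Z$. Draw one more label $\xi$ uniformly from the labels of $G$, again with fresh randomness, and put $v:=v_\xi$.

Let $\Pi_l$ be the projection on $U_1+\dots+U_l$, with $\Pi_0:=0$, and let $\Pi_l^\perp:=I-\Pi_l$. For $0\le l\le r$ define
$$\begin{aligned}
\mathcal F_l&:=\sigma(U_1,\dots,U_l,Z\Pi_l),& h_l&:=\mathsf H(\xi\mid\mathcal F_l),\\
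J_l&:=\bar L+\mathsf I(G;U_1,\dots,U_l),& \psi_l&:=2^{-l}J_l .
\end{aligned}$$
The $\sigma$-fields increase, so $\bar L\ge h_0\ge\dots\ge h_r\ge0$. Conditional independence gives $J_l\le\bar L+\sum_{k\le l}\mathsf I(G;U_k)$. Also $J_l\le\bar L+\mathsf H(G)\le2L$. Therefore
$$\sum_{l=0}^r\psi_l\le C\bar L\log\log p,\qquad \psi_0+\psi_r\le C_\theta\bar L . \tag{6.13}$$

Given $U_1,\dots,U_l$, the law of $Z$ has expected divergence at most $J_l$ from the standard Gaussian law. The Gaussian law factorizes over orthogonal subspaces. By the chain rule, the same bound $J_l$ holds for each of the following, relative to the corresponding $\mathcal N_P$:

- $Z\Pi_l$ given $U_1,\dots,U_l$;
- $Z(\Pi_l-\Pi_{l-1})$ given $(\mathcal F_{l-1},U_l)$;
- $Z\Pi_l^\perp$ given $\mathcal F_l$.

Finally, let $M$ be a function of $(Z,U_1,\dots,U_r)$ with $M=M\Pi_l^\perp$. By (6.8), or by $\Gamma\preceq I$ when $l=0$,
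$$\|Mv\|_{L_2}^2=\mathbb E\operatorname{trace}(M\Gamma M^T)\le2^{9-l}\|M\|_{L_2}^2 . \tag{6.14}$$
For $k<l$, write $x_{k,l}:=Z(\Pi_l-\Pi_k)v$.

*Step 2: a single increment.* Let $P:=\Pi_l-\Pi_{l-1}$. Apply (T) to $ZP$ given $(\mathcal F_{l-1},U_l)$. It yields an $\mathcal F_l$-measurable $Y$ with conditional law $\mathcal N_P$. By (6.14), $\|(ZP-Y)v\|_{L_2}^2\le C\psi_l$.

Now condition also on $\xi$. The expected divergence of the law of $Y$ from $\mathcal N_P$ becomes
$$\mathsf I(\xi;Y\mid\mathcal F_{l-1},U_l)\le h_{l-1}-h_l .$$
A second application of (T) yields $Y'$ with law $\mathcal N_P$ given $(\mathcal F_{l-1},U_l,\xi)$, and with $\|Y-Y'\|_{L_2}^2\le2(h_{l-1}-h_l)$. Since $\|v\|_2\le1$ and $\|Y'v\|_{L_2}=\sqrt n\|Pv\|_{L_2}$, we obtain
$$\|x_{l-1,l}\|_{L_2}\ge\sqrt n\,\|(\Pi_l-\Pi_{l-1})v\|_{L_2}-C(\psi_l+h_{l-1}-h_l)^{1/2}.$$
Minkowski's inequality and (6.13) now give
$$\Big(\sum_{l=1}^r\|x_{l-1,l}\|_{L_2}^2\Big)^{1/2}\ge\sqrt n\,\|\Pi_rv\|_{L_2}-C\sqrt{\bar L\log\log p}. \tag{6.15}$$

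*Step 3: conditional means.* We claim that for $k<l$,
$$\big\|\mathbb E[x_{k,l}\mid\mathcal F_k,\xi]\big\|_{L_2}^2\le C(h_k-h_l+\psi_k+\psi_l). \tag{6.16}$$
For each $i$, use (T) to write $Z\Pi_i^\perp=Y_i+M_i$, where $Y_i$ has law $\mathcal N_{\Pi_i^\perp}$ given $\mathcal F_i$ and $\|M_i\|_{L_2}^2\le2J_i$. The matrix $Z(\Pi_l-\Pi_k)=Z\Pi_k^\perp-Z\Pi_l^\perp$ is $\mathcal F_l$-measurable, and $\mathbb E[Y_l\mid\mathcal F_l]=0$. Thus
$$Z(\Pi_l-\Pi_k)=\bar Y+\mathbb E[M_k\mid\mathcal F_l]-\mathbb E[M_l\mid\mathcal F_l],\qquad \bar Y:=\mathbb E[Y_k\mid\mathcal F_l].$$
By (6.14), the last two terms applied to $v$ have squared $L_2$-norms at most $C\psi_k$ and $C\psi_l$.

For the first term, Jensen's inequality gives, for every fixed matrix $M$,
$$\log\mathbb E\big[e^{\operatorname{trace}(M^T\bar Y)}\mid\mathcal F_k\big]\le\|M\|_F^2/2 .$$
By the variational formula for divergence, a law at divergence $t$ from this conditional law of $\bar Y$ has a mean whose squared Frobenius norm is at most $2t$. Apply this to the law of $\bar Y$ given $(\mathcal F_k,\xi)$, and average. Since $\bar Y$ is $\mathcal F_l$-measurable,
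$$\big\|\mathbb E[\bar Y\mid\mathcal F_k,\xi]\big\|_{L_2}^2\le2\,\mathsf I(\xi;\bar Y\mid\mathcal F_k)\le2(h_k-h_l).$$
The vector $v$ is a function of $\xi$ with $\|v\|_2\le1$, so (6.16) follows.

*Step 4: merging the increments.* Suppose $r\ge1$. Let $q$ be the least integer with $2^q>r$, so that $q+1\le C\log\log p$. For a shift $t\in\{0,\dots,2^q-1\}$, define the grids
$$\mathcal P_i:=\{0,r\}\cup\{0\le l\le r:\ l\equiv t \ (\mathrm{mod}\ 2^i)\}\quad(0\le i\le q),\qquad \mathcal P_{q+1}:=\{0,r\}.$$
With sums running over consecutive points $k<l$ of $\mathcal P_i$, put
$$Q_i^2:=\sum\|x_{k,l}\|_{L_2}^2,\qquad \tau_i^2:=\sum\big\|\mathbb E[x_{k,l}\mid\mathcal F_k,\xi]\big\|_{L_2}^2 .$$

Each interval of $\mathcal P_{i+1}$ consists of one or two intervals of $\mathcal P_i$. When $[j,k]$ and $[k,l]$ are merged, $x_{j,k}$ is $\sigma(\mathcal F_k,\xi)$-measurable. The cross term is therefore $2\,\mathbb E\{x_{j,k}^T\,\mathbb E[x_{k,l}\mid\mathcal F_k,\xi]\}$. By the Cauchy–Schwarz inequality, $Q_{i+1}^2\ge Q_i^2-2Q_i\tau_i$, and hence $Q_{i+1}\ge Q_i-2\tau_i$. It follows that
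$$\|Z\Pi_rv\|_{L_2}=Q_{q+1}\ge Q_0-2\sum_{i=0}^q\tau_i .$$

By (6.16), $\tau_i^2\le C(\bar L+\sum_{l\in\mathcal P_i}\psi_l)$. A point $0<l<r$ belongs to $\mathcal P_i$ for a fraction $2^{-i}$ of the shifts. By (6.13), the average of $\tau_i^2$ over the shifts is at most $C_\theta\bar L(1+2^{-i}\log\log p)$. Some shift therefore has
$$\sum_{i=0}^q\tau_i\le C_\theta\sqrt{\bar L}\,\log\log p .$$

The quantity $Q_0$ is the left side of (6.15). Given $(Z,U_1,\dots,U_r)$, the vector $v$ is a uniformly chosen column of $V$. Multiplying by $\sqrt N$ and writing $\Pi:=\Pi_r$, we conclude that
$$\|Z\Pi V\|_{L_2}\ge\sqrt n\,\|\Pi V\|_{L_2}-C_\theta\sqrt{\kappa_pL}. \tag{6.17}$$
For $r=0$ this is trivial.

*Step 5: from $V$ to $W$.* Let $x\in U_l$ be a unit vector. By (6.8) and $N2^{-l}\ge4$,
$$\|W^Tx\|_2\ge\sqrt{N2^{-l}}-1\ge\tfrac12\sqrt{N2^{-l}} .$$
Summing the squares over an orthonormal basis gives $\dim U_l\le2^{l+2}\|W\|_F^2/N$. Hence $\operatorname{rank}\Pi\le8\delta\|W\|_F^2$, and so $\|\Pi\|_{L_2}\le(\theta/8)\|W\|_{L_2}$.

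By (T), $\|Z\Pi\|_{L_2}\le\sqrt n\|\Pi\|_{L_2}+2\sqrt L$. Using $\|V-W\|_{\rm op}\le1$ on both sides of (6.17), we find
$$\|Z\Pi W\|_{L_2}\ge\sqrt n\,\|\Pi W\|_{L_2}-\frac\theta4\sqrt n\,\|W\|_{L_2}-C_\theta\sqrt{\kappa_pL}. \tag{6.18}$$

It remains to add the directions orthogonal to the range of $\Pi$. Given $(\mathcal F_r,G)$, the law of $Z\Pi^\perp$ has expected divergence at most $\bar L+\mathsf H(G)\le2L$ from $\mathcal N_{\Pi^\perp}$, again by the chain rule. Let $Y$ be the matrix supplied by (T). By (6.8),
$$\|\Pi^\perp W\|_{\rm op}\le1+(2^{9-r}N)^{1/2}\le C_\theta .$$
Hence $\|(Z\Pi^\perp-Y)W\|_{L_2}\le C_\theta\sqrt L$.

Both $W$ and $Z\Pi W$ are $\sigma(\mathcal F_r,G)$-measurable, and $Y$ has conditional law $\mathcal N_{\Pi^\perp}$. Therefore
$$\|Z\Pi W+YW\|_{L_2}^2=\|Z\Pi W\|_{L_2}^2+n\|\Pi^\perp W\|_{L_2}^2 .$$
Insert (6.18), and use that $(s,t)\mapsto(s^2+t^2)^{1/2}$ is increasing and 1-Lipschitz in $s\ge0$. This gives (6.12). ∎

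### 6.5. Collecting the results

*Proof of Theorem 3.1.* We apply Theorem 6.1 with $N=p_0$. The labels are the pairs $(j,S)$ with $j\notin S$. Each carries the vector $v_j$ of Section 6.2 for the parent set $S$, and the code length $c(j,S):=2(1+|S|)\log p$. Then
$$\sum_{j,S}e^{-c(j,S)}\le p^{-1}(1+p^{-2})^p\le1 .$$

For a given $s$, let $\mathcal G$ be the set of DAGs in $\mathcal D$ with $s$ edges, and let $L:=(2s+4p_0)\log p$. Then $|\mathcal G|\le p^{2s}\le e^L$. The labels of $D$ are the pairs $(j,S_j)$ with $j$ not isolated, and their total code length is at most $L$.

Let $W_D$ have the corresponding columns $w_j$. By (6.1), the columns of $V_D-W_D$ are orthogonal and have norm at most one, so $\|V_D-W_D\|_{\rm op}\le1$. The omitted vectors $w_j$ are zero. Theorem 6.1 therefore gives the inequality defining $\mathcal T_3$ for all DAGs with $s$ edges, with failure probability at most $p^{-4}$. There are at most $p^2$ values of $s$, so $\mathbb P(\mathcal T_3^c)\le p^{-2}$.

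Together with Lemmas 6.3 and 6.4,
$$\mathbb P\Big(\bigcup_{k=0}^3\mathcal T_k^c\Big)\le\frac2{p-1}+\frac3p+\frac3{p^2}\le\frac6p .$$
Lemma 6.2 completes the proof. ∎

### 6.6. Proof of Proposition 4.1

Let $q:=\lfloor p/(2k)\rfloor\ge\sqrt p\ge4$, and divide the first $kq$ nodes into $k$ blocks of size $q$. Each of the last $m$ nodes independently picks one parent uniformly from each block. All these edges have weight $\tau$, where $\tau^2:=\log q/(8n)$. There are no other edges, and all error variances equal one.

Changing one choice changes the law of the data by a divergence of $n\tau^2$. By Fano's inequality, any guess of a given choice is wrong with probability at least $3/8$, even when all other choices are known.

Write $\check\Theta=\Theta(\check B,\check\Omega)$ in the natural order, and put $E_j:=\|X(\check\beta_j-\beta_j^0)\|^2$, where $\beta_j^0$ is the true coefficient vector. Then
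$$\mathcal K(\check\Theta)=\sum_j\Big(\frac{1+E_j}{\check\omega_j^2}+\log\check\omega_j^2-1\Big)\ge\sum_j\log(1+E_j).$$

For each of the last $m$ nodes $j$, project $X\check\beta_j$, in the population, on the first $kq$ variables. The coefficients depend only on $\check\beta_j$ and on the choices of the other nodes. In each block, guess the node with the largest coefficient. If $N_j$ of these guesses are wrong, then $E_j\ge\tau^2N_j/2$. Since $k\tau^2\le1$, we get
$$\mathcal K(\check\Theta)\ge\frac{\tau^2}4\sum_jN_j .$$
The sum $\sum_jN_j$ is at most $km$ and has mean at least $3km/8$. It is therefore at least $km/4$ with probability at least $1/6$. The same holds for some fixed value of the parent choices, and $\tau^2\ge\log p/(16n)$. ∎
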